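# The exact range of bandwidths for the kernel lag-window white noise test under cumulant mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Characiejus and Rice (2018) proved that their kernel lag-window statistic is asymptotically standard normal for iid observations in a Hilbert space, and conjectured that this extends to weakly dependent white noise. We determine how far the conjecture holds when weak dependence means that cumulants of all orders are summable in Hilbert–Schmidt norm. Suppose that the $i$th principal component score is $O(i^{-a/2})$ in every $L^r$, that the kernel is one of the usual ones, and that the bandwidth is of order $n^\gamma$ with $0<\gamma<1$. The normal limit holds for every such white noise if and only if
$$\frac{2}{2a-1}\le\gamma\le\frac{4a-2}{4a-1}.$$
In particular, there is a white noise with the covariance of Brownian motion that the test rejects with probability tending to one at the bandwidths $n^{1/3}$ and $n^{1/5}$. We also show that no test can uniformly separate this null hypothesis from moving average alternatives of size $n^{-(a-1)/(2a-1)}/2$. For $a\ge2$, the kernel lag-window test attains this rate.

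## 1 Introduction

This paper concerns the size of white noise tests for functional time series that are uncorrelated but dependent. Hong (1996) proposed to test a scalar series by comparing a lag-window estimate of its spectral density with a constant. Characiejus and Rice (2018), extending Horváth et al. (2013), constructed the corresponding statistic $T_n$ in a separable Hilbert space. For iid observations with four moments, they showed that $T_n$ is asymptotically standard normal at every bandwidth with $p_n\to\infty$ and $p_n=o(n)$. They conjectured that the same is true for weakly dependent white noise, without fixing a notion of weak dependence.

The scalar evidence for the conjecture is strong. Shao (2011) proved the normal limit under geometric moment contraction, Xiao and Wu (2011) treated the Box–Pierce statistic under physical dependence conditions, and Bhattacharjee et al. (2014) showed that summable cumulants suffice; see also Bhattacharjee et al. (2021). In function spaces, tests that allow for dependence under the null have used other statistics, as in Zhang (2016), Bagchi et al. (2018) and Bai et al. (2025).

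A standard functional version of cumulant summability is that of Panaretos and Tavakoli (2013, Theorem 2.2), who measure cumulants in Hilbert–Schmidt norm. It is well understood that this norm does not control traces. Tavakoli (2014) and Characiejus and Rice (2018) work with nuclear norms, and Bagchi et al. (2018) add an integrability condition on the diagonal of fourth order kernels. To our knowledge, it has not been determined whether this distinction affects the validity of $T_n$.

We show that it does, and find exactly when. If the principal component scores decay like $i^{-a/2}$, the valid bandwidth exponents form the interval in the abstract. This interval is empty for $a<1+1/\sqrt2$, equals $[2/3,6/7]$ in the Brownian case $a=2$, and increases to $(0,1)$ as $a\to\infty$. Our counterexamples also satisfy the dependence assumption under which Characiejus and Rice prove consistency. Finally, a lower bound for all tests shows that, for $a\ge2$, the large bandwidth costs nothing in the rate of detection of lag-one alternatives.

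The positive part does not follow from the scalar results by a simple truncation, because the number of coordinates that matter grows with $n$. We apply the method of cumulants on a hyperbolic region of pairs of coordinates, and control its complement by a random matrix estimate. The method of cumulants, symmetrization, trace moments and Le Cam's mixture argument are all classical tools.

Section 2 states the results, Section 3 describes the counterexamples, and Section 4 concludes. The proofs are in the Appendix, after the references.

## 2 Statement of setting and main results

Let $\mathbb H$ be a real Hilbert space with orthonormal basis $\{e_i\}_{i\ge1}$, and put $(x\otimes y)z=\langle z,y\rangle x$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the nuclear, Hilbert–Schmidt and operator norms.

All processes $\{u_t\}_{t\in\mathbb Z}$ are strictly stationary, have mean zero and have moments of all orders. Their scores are $\xi_{t,i}=\langle u_t,e_i\rangle$, and we put $\lambda_i=\operatorname E\xi_{0,i}^2$ and $\mathcal C(j)=\operatorname E[u_j\otimes u_0]$. A *weak white noise* has $\mathcal C(j)=0$ for $j\ne0$. The cumulant $\operatorname{cum}(u_{t_1},\dots,u_{t_r})$ is the array with entries $\operatorname{cum}(\xi_{t_1,i_1},\dots,\xi_{t_r,i_r})$, and its Hilbert–Schmidt norm is the $\ell^2$ norm of this array.

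For $a>1$ and a sequence $K=(K_r)_{r\ge1}$ of positive numbers, let $\mathcal W(a,K)$ be the class of weak white noises such that $\mathcal C(0)=\sum_i\lambda_ie_i\otimes e_i$, $\lambda_1\ge1/K_1$ and, for every $r\ge2$,
$$\sum_{t_1,\dots,t_{r-1}\in\mathbb Z}\|\operatorname{cum}(u_{t_1},\dots,u_{t_{r-1}},u_0)\|_2\le K_r,\tag{1}$$
$$\|\xi_{0,i}\|_{L^r}\le K_r\,i^{-a/2},\qquad i\ge1.\tag{2}$$
Put $\mathcal W(a)=\bigcup_K\mathcal W(a,K)$. Condition (1) is cumulant mixing, and (2) measures the smoothness of the curves. The statistics below are invariant under isometries, so fixing the eigenbasis is no restriction.

### 2.1 Test statistic and null asymptotics

**Assumption 1.** The kernel $k:\mathbb R\to[-1,1]$ is even and continuous at zero, $k(0)=1$, $k^2$ has bounded variation, and $k(x)=O(1/|x|)$ as $|x|\to\infty$.

**Assumption 2.** The bandwidth $p_n$ is deterministic and $\log p_n/\log n\to\gamma\in(0,1)$.

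The truncated, Bartlett, Parzen and Daniell kernels satisfy Assumption 1. Put $w_j=k^2(j/p_n)$ and
$$\hat{\mathcal C}_n(j)=\frac1n\sum_{t=j+1}^nu_t\otimes u_{t-j},\qquad \hat\sigma_n^2=\frac1n\sum_{t=1}^n\|u_t\|^2,\qquad S_n=n\sum_{j=1}^{n-1}w_j\|\hat{\mathcal C}_n(j)\|_2^2,$$
$$C_n=\sum_{j=1}^{n-1}\Bigl(1-\frac jn\Bigr)w_j,\qquad D_n=\sum_{j=1}^{n-2}\Bigl(1-\frac jn\Bigr)\Bigl(1-\frac{j+1}n\Bigr)w_j^2 .$$
We study
$$T_n=\frac{S_n-\hat\sigma_n^4C_n}{\|\hat{\mathcal C}_n(0)\|_2^2\sqrt{2D_n}}\qquad\text{and}\qquad T_n^\circ=\frac{S_n-\Delta_n}{\|\hat{\mathcal C}_n(0)\|_2^2\sqrt{2D_n}},$$
where $\Delta_n=n^{-1}\sum_{j=1}^{n-1}w_j\sum_{t=j+1}^n\|u_t\|^2\|u_{t-j}\|^2$. The first is the statistic of Characiejus and Rice. The second deletes the diagonal terms of $S_n$, a device familiar from Chen and Qin (2010). Define
$$\gamma_-=\frac2{2a-1},\qquad\gamma_+=\frac{4a-2}{4a-1}.$$

**Theorem 1.** *Let $a>1$, let Assumption 1 hold, and let $p_n\asymp n^\gamma$ with $0<\gamma<1$.*

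*(a) $T_n\xrightarrow{d}N(0,1)$ for every process in $\mathcal W(a)$ if and only if $\gamma_-\le\gamma\le\gamma_+$.*

*(b) $T_n^\circ\xrightarrow{d}N(0,1)$ for every process in $\mathcal W(a)$ if and only if $\gamma\ge\gamma_-$.*

*Remark 1.* A nonzero finite-dimensional white noise satisfying (1) belongs to $\mathcal W(a)$ for every $a$, so every $\gamma\in(0,1)$ is valid for it. Both restrictions on $\gamma$ are therefore infinite-dimensional effects.

*Remark 2.* The deterministic bandwidths in the simulations of Characiejus and Rice are $n^{1/3}$ and $n^{1/5}$. They are valid over $\mathcal W(a)$ exactly when $a\ge7/2$ and $a\ge11/2$, respectively.

### 2.2 Behaviour outside the range

Let $\mathcal K_{t_1,t_2,t_3}$ be $\operatorname{cum}(u_{t_1},u_{t_2},u_{t_3},u_0)$, viewed as an operator on $\mathbb H\otimes\mathbb H$ from the last two indices to the first two. For a weak white noise, Assumption 4 of Characiejus and Rice (2018) reduces to
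$$\sup_{j\in\mathbb Z}\sum_{h\in\mathbb Z}\|\mathcal K_{h+j,h,j}\|_1<\infty.\tag{3}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. In (a) and (b), let $a>3/2$ and prescribe any eigenvalues $\lambda_i\asymp i^{-a}$.*

*(a) There is a process in $\mathcal W(a)$ with these eigenvalues that satisfies (3) and for which $T_n\xrightarrow{p}\infty$ and $T_n^\circ\xrightarrow{p}\infty$ whenever $\gamma<\gamma_-$.*

*(b) There is a martingale difference sequence in $\mathcal W(a)$ with these eigenvalues that satisfies (3) and for which $\operatorname P(T_n>z)\to1/2$ for every $z\in\mathbb R$ whenever $\gamma>\gamma_+$ and $n^{\gamma_-}=O(p_n)$.*

*(c) Given the kernel and a nondecreasing $\psi:[0,\infty)\to[1,\infty)$, there is a weak white noise that satisfies (3) and*
$$\sum_{t_1,\dots,t_{r-1}}\psi\bigl(\max_i|t_i|\bigr)\,\|\operatorname{cum}(u_{t_1},\dots,u_{t_{r-1}},u_0)\|_2<\infty,\qquad r\ge2,$$
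*and for which $T_n\xrightarrow{p}\infty$ for every $\gamma\in(0,1)$.*

By (c), if nothing like (2) is assumed, no rate of decay of the cumulants in Hilbert–Schmidt norm makes the test valid.

### 2.3 A lower bound for all tests

A large bandwidth ordinarily wastes power against correlation at lag one. We show that this loss is unavoidable here. Let $\mathcal A(a,K,\rho)$ consist of the processes
$$u_t=y_t+\langle y_{t-1},e_1\rangle\theta,\qquad\{y_t\}\in\mathcal W(a,K),\quad\rho\le\|\theta\|\le1 .$$
They have $\mathcal C(1)=\operatorname E\langle y_0,e_1\rangle^2\;\theta\otimes e_1$ and $\mathcal C(j)=0$ for $j\ge2$. Put $\rho_n^*=n^{-(a-1)/(2a-1)}$.

**Theorem 3.** *(a) For each $a>1$ there is a sequence $K^0$ such that, if $K_r\ge K_r^0$ for all $r$, then all tests $\phi_n=\phi_n(u_1,\dots,u_n)\in[0,1]$ satisfy*
$$\liminf_{n\to\infty}\Bigl[\sup_{\mathcal W(a,K)}\operatorname E\phi_n+\sup_{\mathcal A(a,K,\rho_n^*/2)}\operatorname E(1-\phi_n)\Bigr]\ge1 .$$

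*(b) Let $a\ge2$, let Assumption 1 hold, and let $\rho_n\le1$ satisfy $\rho_n/\rho_n^*\to\infty$. Take $p_n=m_nn^{\gamma_-}$, where $m_n\to\infty$ and $m_n=o(\min\{\rho_n/\rho_n^*,\log n\})$. For every $K$ and $\alpha\in(0,1)$, the probability that $T_n>\Phi^{-1}(1-\alpha)$ tends to $\alpha$ uniformly on $\mathcal W(a,K)$, and to one uniformly on $\mathcal A(a,K,\rho_n)$.*

For curves with Brownian smoothness, the optimal rate against these alternatives is thus $n^{-1/3}$ rather than $n^{-1/2}$.

## 3 Examples

**a) A moving average with random coefficients.** For $l\ge1$, fix $\nu_l\ge0$ and integers $d_l,L_l\ge1$. Let $P_l$ be the projection onto the span of $\{e_i:d_l<i\le2d_l\}$. Let $\{A_{l,t}\}_t$ be a centred stationary Gaussian process with autocovariances
$$R_l(h)=\frac{\nu_l}{L_ld_l}\Bigl(1-\frac{|h|}{L_l}\Bigr)_+P_l .$$
Let $x_t$ be iid $N(0,1)$, and let $z_t$ be iid centred Gaussian elements of $e_1^\perp$ with diagonal covariance. Take all these sequences independent, and put
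$$u_t=\lambda_1^{1/2}x_te_1+\sum_{l\ge1}x_{t-l}A_{l,t}+z_t .\tag{4}$$
The construction rests on the identities
$$\sum_h\operatorname{Tr}R_l(h)=\nu_l,\qquad\sum_h\|R_l(h)\|_2=\nu_ld_l^{-1/2}.$$
Informally, each lag with $L_l\le n$ adds a bias of order $\nu_l$ to $n\|\hat{\mathcal C}_n(l)\|_2^2$, while it costs only $\nu_ld_l^{-1/2}$ in (1).

**b) A stochastic volatility model.** For $m\ge1$, let $\Sigma_m=\sum_{2^{m-1}\le i<2^m}\lambda_ie_i\otimes e_i$ and $H_m=\lceil2^{m(2a-1)}\rceil$. Let $\{\epsilon_{m,t}\}_t$ be iid $N(0,\Sigma_m)$, and let $\{g_{m,t}\}_t$ be a real centred stationary Gaussian process with autocovariances $m^{-2}(1-|h|/H_m)_+$. Take all these sequences independent, and put
$$u_t=\sum_{m\ge1}(V_{m,t}/\mu_m)^{1/2}\epsilon_{m,t},\qquad V_{m,t}=|1+g_{m,t}|,\quad\mu_m=\operatorname EV_{m,t}\in[1,2].\tag{5}$$
Here $\|u_t\|^2$ has long memory although (1) holds. Its fluctuations cancel to first order between $S_n$ and $\hat\sigma_n^4C_n$, apart from an effect of the two ends of the sample. This effect dominates when $\gamma>\gamma_+$.

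## 4 Conclusion

Under cumulant mixing in Hilbert–Schmidt norm, the conjecture of Characiejus and Rice is false in general, and the smoothness of the curves determines the polynomial bandwidths for which it is true. The upper restriction comes from the centring and disappears when the diagonal is deleted. The lower restriction corresponds to a detection limit shared by all tests.

We have not treated data-driven bandwidths. Our results also do not settle the conjecture under coupling conditions such as those of Shao (2011), or under summability of all cumulants in nuclear norm.

## References

Bagchi, P., Characiejus, V. and Dette, H. (2018). A simple test for white noise in functional time series. *J. Time Series Anal.* 39, 54–74.

Bai, L., Dette, H. and Wu, W. (2025). A portmanteau test for multivariate non-stationary functional time series with an increasing number of lags. arXiv:2501.00118.

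Bhattacharjee, M., Bose, A. and Srivastava, R. (2014). Asymptotic validity of a white noise test under weak conditions: a cumulants approach. Technical report, Indian Statistical Institute.

Bhattacharjee, M., Bose, A. and Srivastava, R. (2021). A white noise test under weak conditions. *J. Statist. Plann. Inference* 211, 362–390.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Brillinger, D. R. (2001). *Time Series: Data Analysis and Theory*. SIAM.

Characiejus, V. and Rice, G. (2018). A general white noise test based on kernel lag-window estimates of the spectral density operator. arXiv:1803.09501.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form. *Econometrica* 64, 837–864.

Horváth, L., Hušková, M. and Rice, G. (2013). Test of independence for functional data. *J. Multivariate Anal.* 117, 100–119.

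Panaretos, V. M. and Tavakoli, S. (2013). Fourier analysis of stationary time series in function space. *Ann. Statist.* 41, 568–603.

Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. *Econometric Theory* 27, 312–343.

Tavakoli, S. (2014). *Fourier Analysis of Functional Time Series, with Applications to DNA Dynamics*. PhD thesis, EPFL.

Xiao, H. and Wu, W. B. (2011). Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423.

Zhang, X. (2016). White noise testing and model diagnostic checking for functional time series. *J. Econometrics* 194, 76–95.

# Appendix

## A Proof of Theorem 1

Assumptions 1 and 2 are in force throughout. We write $p=p_n$, $[R]=\{1,\dots,R\}$, $\sigma^2=\operatorname E\|u_0\|^2$ and $Y_t=\|u_t\|^2-\sigma^2$. With $b_j=(1+|j|/p)^{-1}$, we have $w_j\lesssim b_j^2$ and $\sum_jw_j\asymp C_n\asymp D_n\asymp p$. Estimates in this section are uniform over $\mathcal W(a,K)$ unless we say that the process is fixed.

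We use two standard facts.

**(F1)** Arrange random variables in a table. The expectation of their product is the sum, over all partitions of the cells, of the product of the cumulants of the blocks. The joint cumulant of the row products is the same sum restricted to *indecomposable* partitions, which are those whose blocks connect all rows (Brillinger, 2001, Theorem 2.3.2). For centred variables, partitions containing a singleton contribute zero.

**(F2)** Consider a product of arrays in which each index occurs exactly twice, in two different arrays. The sum of its absolute values over all indices is at most the product of the $\ell^2$ norms. This follows by repeatedly merging two arrays, summing over their common indices, and applying the Cauchy–Schwarz inequality.

For $\Lambda\subset\mathbb N^2$, put
$$S_n(\Lambda)=\frac1n\sum_{j=1}^{n-1}w_j\sum_{(i,i')\in\Lambda}\ \sum_{s,t=j+1}^n\xi_{t,i}\,\xi_{t-j,i'}\,\xi_{s,i}\,\xi_{s-j,i'}\ \ge0 .$$
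Let $\Delta_n(\Lambda)$ and $U_n(\Lambda)$ be the parts of this sum with $s=t$ and $s\ne t$. Then $S_n=S_n(\mathbb N^2)$ and $\Delta_n=\Delta_n(\mathbb N^2)$.

Let $\eta=\eta(a)>0$ be the small constant chosen in Lemma 4, and let $M>0$. For $d\in\{1,2,4,\dots\}$ put $d'=\max\{d,Mpd^{-1-\eta}\}$, and define
$$\Lambda_M=\bigcup_d\bigl\{(i,i'):d\le\min(i,i')<2d,\ \max(i,i')<d'\bigr\}.$$
Then $|\Lambda_M|\le2Mp\sum_dd^{-\eta}\lesssim Mp$, and $\Lambda_M\supset[R]^2$ for fixed $R$ and large $n$. The effect of the ends of the sample is described by
$$B_n=\sum_{t=1}^nc_{nt}Y_t,\qquad c_{nt}=\frac1n\sum_{j=1}^{n-1}w_j\Bigl(\frac{2j}n-1_{\{t\le j\}}-1_{\{t>n-j\}}\Bigr).$$

Finally, let $\varepsilon_R$ be the sum in (1) for $r=4$ after deleting the entries whose four indices all lie in $[R]$. Then $\varepsilon_R\le K_4$, and $\varepsilon_R\to0$ for a fixed process by dominated convergence.

*Proof of Theorem 1.* Suppose first that $a>3/2$. We have $S_n-\Delta_n=U_n(\Lambda_M)+S_n(\Lambda_M^c)-\Delta_n(\Lambda_M^c)$. Lemmas 2 and 4(a) below therefore give, for fixed $M$ and any $\gamma$,
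$$\begin{aligned}S_n-\Delta_n&=U_n(\Lambda_M)+S_n(\Lambda_M^c)+o_p(\sqrt p),\\ S_n-\hat\sigma_n^4C_n&=U_n(\Lambda_M)+S_n(\Lambda_M^c)+\sigma^2B_n+o_p(\sqrt p).\end{aligned}\tag{6}$$
Also $\|\hat{\mathcal C}_n(0)-\mathcal C(0)\|_2\xrightarrow{p}0$. Indeed, each entry has variance $O(1/n)$ by (1), and the entries outside $[R]^2$ have expected $\ell^2$ norm $O(R^{(1-a)/2})$ by (2).

*Sufficiency.* Let $\gamma\ge\gamma_-$. This forces $a>3/2$ and $n=O(p^{a-1/2})$. By Lemmas 1 and 4(b),
$$\limsup_np^{-1/2}\operatorname E\bigl|U_n(\Lambda_M\setminus[R]^2)+S_n(\Lambda_M^c)\bigr|\lesssim R^{1/2-a}+M^{1/2}\varepsilon_R+M^{1-a}\limsup_n\frac n{p^{a-1/2}}.\tag{7}$$
For a fixed process, the right side tends to zero if $R\to\infty$ and $M=M(R)\to\infty$ slowly enough.

By Lemma 1 and the method of cumulants, $U_n([R]^2)/\sqrt{2D_n}$ converges in law to a centred normal variable with standard deviation $\sum_{i\le R}\lambda_i^2$. This sum tends to $\|\mathcal C(0)\|_2^2$ as $R\to\infty$. The approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2) now gives $T_n^\circ\xrightarrow{d}N(0,1)$. If also $\gamma\le\gamma_+$, then $B_n=o_p(\sqrt p)$ by Lemma 2, and so $T_n\xrightarrow{d}N(0,1)$.

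*Necessity.* For $a>3/2$ this follows from Theorem 2(a) and (b), proved in Appendix B. For $a\le3/2$, choose $\tilde a>3/2$ with $\gamma<2/(2\tilde a-1)$, and apply Theorem 2(a) to $\mathcal W(\tilde a)\subset\mathcal W(a)$. ∎

*Remark 3.* If $p/n^{\gamma_-}\to\infty$ and $p=o(n^{\gamma_+})$, then $T_n\xrightarrow{d}N(0,1)$ even when the process varies with $n$ within $\mathcal W(a,K)$. To see this, pass to a subsequence along which every $\lambda_i$ converges. The last term of (7) now vanishes, so we may use $\varepsilon_R\le K_4$ and let $M\to0$. The uniform bound in Lemma 2 disposes of $B_n$, and the rest of the proof is unchanged.

### A.1 Auxiliary lemmas

**Lemma 1.** *Let $\Lambda$ be finite.*

*(a) $|\operatorname EU_n(\Lambda)|\le K_4|\Lambda|^{1/2}$. If $\Lambda\cap[R]^2=\emptyset$, then $K_4$ may be replaced by $\varepsilon_R$.*

*(b) $\operatorname{Var}U_n(\Lambda)=2D_n\sum_{(i,i')\in\Lambda}\lambda_i^2\lambda_{i'}^2+O\bigl(1+(p+|\Lambda|)p/n\bigr)$, uniformly in $\Lambda$.*

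*(c) For fixed $\Lambda$ and $r\ge3$, the $r$th cumulant of $U_n(\Lambda)$ is $o(p^{r/2})$.*

*Proof.* Number the factors $\xi_{t,i},\xi_{t-j,i'},\xi_{s,i},\xi_{s-j,i'}$ as cells $1,2,3,4$ of a row. Since $j\ge1$ and $s\ne t$, the blocks
$$\{1,2\},\quad\{3,4\},\quad\{1,3\},\quad\{2,4\}\tag{8}$$
have zero cumulant. The partition $\{1,4\},\{2,3\}$ would need $t=s-j$ and $s=t-j$, which is impossible. Only the fourth cumulant therefore contributes to the mean. The Cauchy–Schwarz inequality over $\Lambda$ and (1) give (a).

For $r\ge2$, apply (F1) to $r$ such rows. Fix an indecomposable partition $\pi$ with no singleton and no block of the form (8).

*The sum over times.* Form a multigraph whose vertices are the blocks and whose $2r$ edges are the half-rows $\{1,2\}$ and $\{3,4\}$. Let $\alpha_\pi$ be its number of components. Each component has at least two edges, so $\alpha_\pi\le r$.

Fix the time differences inside every block, leaving one position $\tau_B$ for each block $B$. Write $B(c)$ for the block containing cell $c$ of a given row. The positions range over a subset of a translate of
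$$V=\{\tau\in\mathbb R^\pi:\ \tau_{B(1)}-\tau_{B(2)}-\tau_{B(3)}+\tau_{B(4)}=0\text{ in every row}\}.$$
On $V$, the map to the $r$ lags $\tau_{B(1)}-\tau_{B(2)}$ has a kernel of dimension $\alpha_\pi$. Its rank is $\beta_\pi=\dim V-\alpha_\pi$. Thus $\beta_\pi$ suitably chosen lags and one position in each component determine all times. Since $w_j\le1$ and $\sum_jw_j\lesssim p$, the weighted number of configurations is $O(n^{\alpha_\pi}p^{\beta_\pi})$.

*The sum over coordinates.* By the Cauchy–Schwarz inequality, the sum over $\Lambda^r$ is at most $|\Lambda|^{r/2}$ times the product of the norms of the cumulants. Call $\pi$ *trace-free* if no block contains cells $1,3$ of one row or cells $2,4$ of one row. In that case (F2) removes the factor $|\Lambda|^{r/2}$. Summing over the time differences by (1), the contribution of $\pi$ is
$$O\bigl(|\Lambda|^{r/2}n^{\alpha_\pi-r}p^{\beta_\pi}\bigr),\quad\text{and }O\bigl(n^{\alpha_\pi-r}p^{\beta_\pi}\bigr)\text{ if $\pi$ is trace-free}.\tag{9}$$

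*We claim that $\dim V\le3r/2$.* Select $\dim V$ blocks whose coordinates are linearly independent on $V$. A selected block meeting several rows gives one unit to each of two of them. A selected block inside a single row gives two units to that row. It suffices to show that no row receives four units.

A row cannot meet four selected blocks, because of its relation. By indecomposability it contains at most one whole block. If it contains a selected block and receives four units, its other two cells lie in two different selected blocks. The relation of the row is then a nontrivial dependence among selected blocks, which is impossible. This proves the claim.

If $\alpha_\pi<r$, the claim gives
$$n^{\alpha_\pi-r}p^{\beta_\pi}=(p/n)^{r-\alpha_\pi}p^{\dim V-r}\le(p/n)\,p^{r/2}.\tag{10}$$
If $\alpha_\pi=r$, each component consists of two loops at one vertex or of two parallel edges. On $V$, the two lags in a component then agree up to sign. By indecomposability all lags do, and so $\beta_\pi\le1$. With (9) and (10), this proves (c).

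*Now let $r=2$ and $\alpha_\pi=2$.* Each component contains one edge from each row, so $\pi$ is trace-free. If some block has four cells, then $\beta_\pi=0$ and the contribution is $O(1)$. Otherwise all blocks are pairs. Since lags are positive, a nonzero term then requires the two rows to have the same $j$, the same $(i,i')$ and the same $\{s,t\}$. These terms sum to the main term in (b).

*Finally let $r=2$ and $\alpha_\pi=1$.* Trace-free partitions contribute $O(p^2/n)$ by (10). In the remaining case we may suppose, by symmetry, that $B(1)=B(3)$ in the first row. Then $\tau_{B(2)}=\tau_{B(4)}$ on $V$, so two numbers determine the positions of all blocks meeting that row. At most one block lies inside the second row. It has three cells or equals $\{1,4\}$ or $\{2,3\}$, so the relation of the second row determines its position. Hence $\dim V\le2$, and (9) gives $O(|\Lambda|p/n)$. ∎

**Lemma 2.** *If $a>3/2$, then $\Delta_n-\hat\sigma_n^4C_n=\sigma^2B_n+o_p(\sqrt p)$. Moreover $p^{-1/2}\|B_n\|_{L^2}=O(p^{1/\gamma_+}/n)$, with $o$ in place of $O$ for a fixed process.*

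*Proof.* Let $\bar Y=n^{-1}\sum_{t=1}^nY_t$. Substituting $\|u_t\|^2=\sigma^2+Y_t$ gives
$$\Delta_n-\hat\sigma_n^4C_n=\sigma^2B_n+\frac1n\sum_jw_j\sum_{t=j+1}^nY_tY_{t-j}-C_n\bar Y^2.\tag{11}$$
For an integer $d\ge1$, write $Y_t=Y_t'+Y_t''$ with $Y_t'=\sum_{i\le d}(\xi_{t,i}^2-\lambda_i)$. By (2), $\|Y_t''\|_{L^2}\lesssim d^{1-a}$. By (F1) and the Cauchy–Schwarz inequality, for every $R$,
$$f(d):=\sum_h|\operatorname{Cov}(Y_0',Y_h')|\le2\|\mathcal C(0)\|_2^2+K_4R+\varepsilon_Rd.$$
Thus $f(d)=O(d)$, and $f(d)=o(d)$ for a fixed process. We also have
$$\Bigl\|\sum_{t=1}^jY_t\Bigr\|_{L^2}\lesssim\sqrt{jf(d)}+jd^{1-a}.$$

Put $\kappa=a/(2a-1)<1$, and write the left side as $\varphi(j)j^\kappa$. Taking $d=\lceil Aj^{1/(2a-1)}\rceil$ with $A=1$ shows that $\varphi$ is bounded. Taking $A$ large shows that $\varphi(j)\to0$ for a fixed process. Since $j\|\bar Y\|_{L^2}\le\varphi(n)j^\kappa$ for $j\le n$,
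$$\|B_n\|_{L^2}\le\frac2n\sum_jw_jj^\kappa\bigl(\varphi(j)+\varphi(n)\bigr).$$
The assertions on $B_n$ follow from $\sum_jw_jj^\kappa\lesssim p^{1+\kappa}$ and $\kappa+1/2=1/\gamma_+$.

Next, $\operatorname EC_n\bar Y^2\lesssim pn^{2\kappa-2}\le p^{1/(2a-1)}=o(\sqrt p)$. The middle term of (11) equals
$$\frac1{2\pi n}\int_{-\pi}^\pi W(\omega)\Bigl|\sum_{t=1}^nY_te^{-\mathbf it\omega}\Bigr|^2d\omega,\qquad W(\omega)=\sum_{j=1}^{n-1}w_j\cos j\omega.$$
Summation by parts gives $|W(\omega)|\lesssim\min\{p,1/|\omega|\}$. We use $\int|W|\lesssim\log p$ for the part $Y'$, and $\sup|W|\lesssim p$ for the part $Y''$. The expected absolute value of the term is then $O(d\log p+pd^{2-2a})$. With $d=\lceil p^{1/(2a-1)}\rceil$ this is $o(\sqrt p)$. ∎

For $\mathbb H$-valued sequences $x$ and $y$, define
$$F_{xy}(\omega)=\sum_{s,t=1}^nb_{t-s}e^{-\mathbf i(t-s)\omega}x_t\otimes y_s,\qquad N(x)=\sup_\omega\|F_{xx}(\omega)\|_\infty.$$
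The sequence $b_j=\int_0^\infty e^{-v}e^{-v|j|/p}dv$ is positive definite. Hence the block operator with entries $F_{xx},F_{xy},F_{yx},F_{yy}$ is nonnegative.

**Lemma 3.** *Let $x_t=\sum_{d\le i<2d}\xi_{t,i}e_i$. For every $\varepsilon>0$, uniformly in $d$,*
$$\|N(x)\|_{L^2}\lesssim nd^{-a}+n^\varepsilon\bigl[\sqrt{np}\,d^{1-a}+\sqrt n\,d^{1/4}+(n/p)^{1/3}\sqrt{pd}\,\bigr].$$

*Proof.* The functional $N$ is a supremum of nonnegative quadratic forms, so $N^2$ is convex. By Jensen's inequality we may subtract from $x$ an independent copy of itself. This removes the odd cumulants and doubles the even ones.

Now $\|\operatorname EF_{xx}(\omega)\|_\infty\lesssim nd^{-a}$. Put $G=F_{xx}-\operatorname EF_{xx}$, $v=d^{1-a}$ and $\bar p=\sum_{|j|<n}b_j$. Then $p\lesssim\bar p\lesssim\min\{n,p\log n\}$.

Fix an even $q\ge4$ and expand $\operatorname E\operatorname{Tr}G(\omega)^q$ by (F1). There are $q$ rows of two cells, and each row shares one coordinate index with the next, cyclically. Only blocks of even size occur. Because $G$ is centred, no block equals a row. For a given partition, consider the multigraph with blocks as vertices and rows as edges. Every component has at least two edges.

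Fix the time differences within blocks. Summing along a spanning tree, and bounding the other weights $b_{t-s}$ by one, a component with $g$ blocks contributes at most $n\bar p^{\,g-1}$ to the sum over times.

For the coordinates, first sum over every index that occurs twice in one block. Each such summation increases the $\ell^2$ norm of that array by a factor of at most $\sqrt d$. Then apply (F2), and sum over the time differences by (1). A block with $h\ge4$ cells contributes $O(d^{h/4})$. A pair contributes $O(v)$, because it vanishes at unequal times and the covariance has trace $O(v)$.

A component with $r$ edges, and hence $2r$ cells, therefore contributes
$$O\Bigl(\frac n{\bar p}\max\bigl\{\bar pv,\sqrt{\bar pd}\bigr\}^r\Bigr).$$
We use this for $r\ge3$. A component with two edges consists of two pairs or of one block of four cells. Two rows share at most one index, so its contribution is $O(n\bar pv^2+n\sqrt d)$. In all cases the contribution is $O(\Theta^r)$, where
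$$\Theta=\sqrt{n\bar p}\,v+\sqrt n\,d^{1/4}+(n/\bar p)^{1/3}\sqrt{\bar pd}.$$
It follows that $\operatorname E\operatorname{Tr}G(\omega)^q\lesssim\Theta^q$.

For a complex unit vector $f$, the function $\langle G(\omega)f,f\rangle^q$ is a nonnegative trigonometric polynomial of degree less than $qn$. Its supremum is thus at most $2qn$ times its mean. It is also bounded pointwise by $\operatorname{Tr}G(\omega)^q$. Hence $\operatorname E\sup_\omega\|G(\omega)\|_\infty^q\lesssim n\Theta^q$, and we take $q>1/\varepsilon$. ∎

**Lemma 4.** *Let $a>3/2$. If $\eta$ is small enough, the following hold for each fixed $M$.*

*(a) $\operatorname E\Delta_n(\Lambda_M^c)=o(\sqrt p)$.*

*(b) If $n=O(p^{a-1/2})$, then $\operatorname ES_n(\Lambda_M^c)\le cn(Mp)^{1-a}+o(\sqrt p)$, with $c$ independent of $M$.*

*Proof.* The set $\Lambda_M^c$ is covered by the sets $[d,2d)\times[d',\infty)$ and their transposes, with $d$ dyadic. Put $\delta=a-3/2$. By (2),
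$$p^{-1/2}\operatorname E\Delta_n(\Lambda_M^c)\lesssim\sum_dp^{1/2}(dd')^{-1/2-\delta}.\tag{12}$$

For (b), take $x_t$ as in Lemma 3 and $y_t=\sum_{i\ge d'}\xi_{t,i}e_i$. Nonnegativity of the block operator gives $\|F_{xy}e_i\|^2\le\|F_{xx}\|_\infty\langle F_{yy}e_i,e_i\rangle$, and so $\|F_{xy}\|_2^2\le N(x)\operatorname{Tr}F_{yy}$. By Parseval's identity and $w_j\lesssim b_j^2$, the two sets indexed by $d$ contribute to $S_n$ at most a constant times
$$\frac1{2\pi n}\int_{-\pi}^\pi\|F_{xy}(\omega)\|_2^2\,d\omega\le N(x)\cdot\frac1n\sum_{t=1}^n\|y_t\|^2 .$$
The last factor has $L^2$ norm $O((d')^{1-a})$. Apply the Cauchy–Schwarz inequality and Lemma 3. If $\eta(a-1)<1$, the first term in Lemma 3 gives
$$n\sum_dd^{-a}(d')^{1-a}\le n(Mp)^{1-a}\sum_dd^{-1+\eta(a-1)}\lesssim n(Mp)^{1-a}.$$
Since $n\lesssim p^{1+\delta}$, the other terms, divided by $\sqrt p$, are at most a constant times
$$n^\varepsilon\sum_d(d')^{-1/2-\delta}\bigl[p^{(1+\delta)/2}d^{-1/2-\delta}+p^{\delta/2}d^{1/4}+p^{\delta/3}d^{1/2}\bigr].\tag{13}$$

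In each of the four series in (12) and (13), the terms increase geometrically up to $d_*=(Mp)^{1/(2+\eta)}$ and decrease geometrically afterwards. Each series is therefore bounded by a constant times its term at $d=d'=d_*$, which is a constant times a power of $p$. As $\eta\downarrow0$, the four exponents tend to
$$-\delta,\qquad-\delta/2,\qquad-1/8,\qquad-\delta/6.$$
Choose $\eta$ so that all four are negative, and then choose $\varepsilon$ small. ∎

## B Proof of Theorem 2

We first collect the properties of the random coefficient model.

**Lemma 5.** *Consider (4), with $\sum_l\nu_l/L_l<\infty$ and $\Xi:=\sum_l\nu_ld_l^{-1/2}<\infty$.*

*(a) The process is a weak white noise with diagonal covariance, and $\|\xi_{0,i}\|_{L^r}\le c_r\lambda_i^{1/2}$ with $c_r$ depending only on $r$. The sum in (1) is bounded in terms of $r$, $\sigma^2$ and $\Xi$.*

*(b) If $\sup_l\nu_l<\infty$, then (3) holds.*

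*(c) The autocovariances of $\{Y_t\}$ are absolutely summable.*

*(d) Let $\nu_l=\nu>0$ for all $l$, let $J_n\to\infty$, and put $G_l=n^{-1/2}\sum_{t=l+1}^nx_{t-l}P_lu_t$. With probability tending to one, $\|G_l\|^2\ge\nu/64$ for all $l$ such that $J_n<l\le n/2$ and $L_l\le n$.*

*Proof.* (a) Given $\{x_t\}$, the score processes with $i\ge2$ are independent, centred and Gaussian. Minkowski's inequality applied to their conditional variances gives the moment bound, and also the convergence of (4) in every $L^r$. The covariances at nonzero lags vanish because the $x_t$ are uncorrelated and the processes $A_l$ are independent and centred.

For $r=2$ the sum in (1) is at most $\sigma^2$. For $r\ge3$, the term $z_t$ does not contribute. Expand the cumulant by multilinearity. Give the label $l$ to the term $x_{t-l}A_{l,t}$, and the label $0$ to $\lambda_1^{1/2}x_te_1$. By (F1), we must sum over connected pairings of the Gaussian factors. Pairs are of two kinds:

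- An $x$-pair, with times $t,t'$ and labels $l,l'$, requires $t-l=t'-l'$.
- An $A$-pair requires $l=l'$ and contributes $R_l(t-t')$.

Each term is a tensor product of operators $R_l(h)$ and vectors $\lambda_1^{1/2}e_1$. By connectedness, the values $(l,h)$ on the $A$-pairs determine all labels and all time differences. Since $\sum_{l,h}\|R_l(h)\|_2=\Xi$, the bound follows.

(b) The nuclear norm of an array is at most the $\ell^1$ norm of its entries. For the terms above, this is a product of traces. Take the times $(h+j,h,j,0)$ with $j$ fixed. A connected pairing has two $x$-pairs, joined by one or two $A$-pairs. Let the labels of the $A$-pairs be $l$ and $l'$. If there is only one, put $l'=0$ and read $\operatorname{Tr}R_0(0)$ as $\lambda_1$.

If the $x$-pairs are $\{1,2\}$ and $\{3,4\}$, then $|l-l'|=|j|$, and the $A$-pair with label $l$ has time difference $\pm h$ plus a constant. The sum over $h,l,l'$ is at most $2\sup_l\nu_l\sum_{l'\ge0}\operatorname{Tr}R_{l'}(0)$. Otherwise the labels determine $h$, and the sum is at most $(\sum_{l\ge0}\operatorname{Tr}R_l(0))^2$. Both bounds are finite and free of $j$.

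(c) The conditional mean of $\|u_t\|^2$ given $\{x_t\}$ is a constant plus $\lambda_1x_t^2+\sum_l(\nu_l/L_l)x_{t-l}^2$. This is a linear process with summable coefficients. For $h\ne0$, the conditional covariance of $\|u_0\|^2$ and $\|u_h\|^2$ is $2\|\sum_lx_{-l}x_{h-l}R_l(h)\|_2^2$. Its expectation is at most $2(\sum_l\|R_l(h)\|_2)^2$, which is summable in $h$.

(d) Given $\{x_t\}$, the $d_l$ coordinates of $G_l$ are independent centred Gaussian variables. Keeping only the contribution of $A_l$, each has variance at least
$$\frac{\nu}{nL_ld_l}\sum_{s,t=1}^{n-l}\Bigl(1-\frac{|t-s|}{L_l}\Bigr)_+x_s^2x_t^2=\frac\nu{nd_l}\sum_{m\in\mathbb Z}\Bigl(\frac1{L_l}\sum_{\substack{m\le t<m+L_l\\1\le t\le n-l}}x_t^2\Bigr)^2\ge\frac{\nu\bigl(\sum_{t=1}^{n-l}x_t^2\bigr)^2}{nd_l(n+L_l)}.$$
The event $\sum_{1\le t\le n/2}x_t^2\ge n/4$ has probability tending to one. On it, the right side is at least $\nu/(32d_l)$. The conditional probability that $\|G_l\|^2<\nu/64$ is then at most $\operatorname P(\chi^2_{d_l}<d_l/2)\le8/d_l$. Finally, $\sum_{l>J_n}1/d_l\to0$. ∎

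*Proof of Theorem 2.* Fix $c_0>0$ such that $k^2\ge1/2$ on $[0,c_0]$. By Minkowski's inequality,
$$\Bigl(\sum_tc_{nt}^2\Bigr)^{1/2}\le\frac4n\sum_jw_j\sqrt j\lesssim\frac{p^{3/2}}n=o(\sqrt p).\tag{14}$$

(a) In (4), take
$$\nu_l=\nu,\qquad d_l=\lceil l^2\log^4(l+2)\rceil,\qquad L_l=\lceil l\,d_l^{\,a-1}\rceil.$$
The hypotheses of Lemma 5 hold. The moving average contributes to the variance of the $i$th score at most
$$\nu\sum_{l:\ i/2\le d_l<i}l^{-1}d_l^{-a}\lesssim\nu i^{-a},$$
because the values of $l$ in this sum differ by a bounded factor. For small $\nu>0$, we may therefore choose $z_t$ so that the eigenvalues are the prescribed ones. The process lies in $\mathcal W(a)$ and satisfies (3).

Let $\gamma<\gamma_-$. Choose $\vartheta$ with $\gamma/2<\vartheta<\min\{\gamma,1/(2a-1)\}$, and put $J=\lceil n^\vartheta\rceil$. For large $n$ and $J<l\le2J$, we have $w_l\ge1/2$, $d_l\ge p$ and $L_l\le n$. The pairs $(i,1)$ with $i>p$ lie outside $\Lambda_1$. By Lemma 5(d), with probability tending to one,
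$$S_n(\Lambda_1^c)\ge\lambda_1\sum_{J<l\le2J}w_l\|G_l\|^2\ge\lambda_1\nu J/128.$$
Lemma 1 gives $U_n(\Lambda_1)=O_p(\sqrt p)$. Lemma 5(c) and (14) give $B_n=o_p(\sqrt p)$. Since $J/\sqrt p\to\infty$, both statistics diverge by (6).

(b) The process (5) is a martingale difference sequence, has the prescribed covariance and satisfies (2). Put $v_m=\operatorname{Tr}\Sigma_m\asymp2^{m(1-a)}$, and note that $\|\Sigma_m\|_2^2\asymp1/H_m$.

We first verify (1). The summands in (5) are independent and conditionally Gaussian. Odd cumulants vanish. A cumulant of order $2r$ of the $m$th summand is a sum over pairings of its arguments in which paired times are equal. Up to a permutation of indices, each term is
$$\mu_m^{-r}\operatorname{cum}(V_{m,t_1},\dots,V_{m,t_r})\,\Sigma_m^{\otimes r}.$$

Write $V_{m,t}=1+g_{m,t}+\zeta_{m,t}$. Then $0\le\zeta_{m,t}\le2|g_{m,t}|1_{\{g_{m,t}<-1\}}$, so $\|\zeta_{m,t}\|_{L^r}\lesssim e^{-m^2/(4r)}$. For $r\ge2$, the cumulants of order $r$ of $V_m$ and $g_m$ therefore differ by $O(e^{-m^2/(4r)})$. Both vanish unless all time differences are at most $rH_m$, and $\sum_mH_m^{r-1}e^{-m^2/(4r)}<\infty$. The Gaussian cumulants vanish for $r\ge3$, and for $r=2$ they contribute at most a constant times $\sum_m\|\Sigma_m\|_2^2H_mm^{-2}<\infty$. This proves (1).

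In (3), the pairing $\{1,2\},\{3,4\}$ requires $j=0$. For each $m$ it gives an operator of rank one, whose nuclear and Hilbert–Schmidt norms agree, so the preceding bound applies. The other pairings require $h=0$ and contribute $O(\sum_mv_m^2)$. Thus (3) holds.

Put $Z_t=\sum_m(v_m/\mu_m)g_{m,t}$. Then
$$Y_t-Z_t=\sum_m\frac{v_m}{\mu_m}(\zeta_{m,t}-\operatorname E\zeta_{m,t})+\sum_m\frac{V_{m,t}}{\mu_m}\bigl(\|\epsilon_{m,t}\|^2-v_m\bigr).$$
The first sum has absolutely summable autocovariances, and the second is serially uncorrelated. By (14), $B_n=\sum_tc_{nt}Z_t+o_p(\sqrt p)$. The leading term is centred Gaussian. With $c_{nt}=0$ for $t\notin[n]$, its variance $s_n^2$ satisfies, for every $m$,
$$s_n^2\ge\frac{v_m^2}{4m^2H_m}\sum_{s\in\mathbb Z}\Bigl(\sum_{t=s}^{s+H_m-1}c_{nt}\Bigr)^2.$$

We have $\sum_{j<n}w_jj/n\lesssim p^2\log n/n=o(p)$. Hence $-c_{nt}\gtrsim p/n$ for $1\le t\le c_0p/2$. Take the largest $m$ with $H_m\le c_0p/4$. Then $H_m\asymp p$ and $v_m\asymp p^{(1-a)/(2a-1)}$, and so
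$$\frac{s_n}{\sqrt p}\gtrsim\frac{v_m\,p^{3/2}}{mn}\asymp\frac{p^{1/\gamma_+}}{n\log p}\to\infty\qquad\text{if }\gamma>\gamma_+ .$$
When $n^{\gamma_-}=O(p)$, the other terms in (6) are $O_p(\sqrt p)$ by Lemmas 1 and 4. Thus $(S_n-\hat\sigma_n^4C_n)/(\sigma^2s_n)\xrightarrow{d}N(0,1)$, while the denominator of $T_n$ is $o_p(s_n)$. It follows that $\operatorname P(T_n>z)\to1/2$.

(c) In (4), take $\lambda_1=1$, $z_t=0$ and
$$\nu_l=\nu\ge1,\qquad L_l=\lceil\nu l\log^2(l+2)\rceil,\qquad d_l=\lceil l^4\psi(lL_l)^2\rceil .$$
Lemma 5 applies, and $\sigma^2$ is bounded independently of $\nu$.

In a connected pairing of order $r$ with largest label $l$, paired times differ by at most $L_l$. All time differences are then at most $rL_l$. The weight $\psi(\max_i|t_i|)$ is thus at most the product of the factors $\psi(rL_l)$ over the $A$-pairs. Since $\sum_l\psi(rL_l)d_l^{-1/2}<\infty$, the proof of Lemma 5(a) gives the weighted summability.

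For large $n$, we have $L_l\le n$ for all $l\le c_0p$. By Lemma 5(d) with $J_n=c_0p/2$, we get $S_n\ge c_0\nu p/512$ with probability tending to one. On the other hand, $\hat\sigma_n^2\xrightarrow{p}\sigma^2$ by Lemma 5(c), and $C_n\lesssim p$. For a sufficiently large $\nu$, depending only on $k$, the numerator of $T_n$ therefore exceeds $p$ with probability tending to one. The denominator is at most $\hat\sigma_n^4\sqrt{2D_n}=O_p(\sqrt p)$. ∎

## C Proof of Theorem 3

(a) In (4), take $\lambda_1=1$, $z_t=0$, $\nu_l=0$ for $l\ge2$, and $d_1=d=\lceil n^{\gamma_-}\rceil$. The two choices $(L_1,\nu_1)=(2n,4nd^{1-a})$ and $(L_1,\nu_1)=(n,nd^{1-a})$ give coefficient processes $A_t^0$ and $A_t^1$ with autocovariances
$$d^{-a}(2-|h|/n)_+P_1\qquad\text{and}\qquad d^{-a}(1-|h|/n)_+P_1 .$$
Let $y^0$ and $y^1$ be the resulting white noises. For both, $\Xi\le4nd^{1/2-a}\le4$ and $\lambda_i\le2^{1+a}i^{-a}$. By Lemma 5(a), both lie in $\mathcal W(a,K^0)$ for a sequence $K^0$ that does not depend on $n$.

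Let $\theta\sim N(0,d^{-a}P_1)$ be independent of all the other variables. The Gaussian vectors $(A_t^0)_{t=1}^n$ and $(A_t^1+\theta)_{t=1}^n$ have the same covariance. Hence $(y_t^0)_{t=1}^n$ and $(y_t^1+x_{t-1}\theta)_{t=1}^n$ have the same law.

Also $\|\theta\|^2/d^{1-a}\xrightarrow{p}1$ and $d^{1-a}\sim(\rho_n^*)^2$. With probability tending to one, the second process, conditioned on $\theta$, therefore belongs to $\mathcal A(a,K,\rho_n^*/2)$. Averaging over $\theta$ gives
$$\sup_{\mathcal W(a,K)}\operatorname E\phi_n\ge\inf_{\mathcal A(a,K,\rho_n^*/2)}\operatorname E\phi_n-o(1),$$
which is the assertion.

(b) Since $\gamma_-<\gamma_+$ for $a\ge2$, the statement on size follows from Remark 3.

For the power, consider any sequence of alternatives $u_t=y_t+x_{t-1}\theta$, where now $x_t=\langle y_t,e_1\rangle$ and $\lambda_1=\operatorname Ex_0^2\ge1/K_1$. Superscripts indicate the series from which a statistic is computed. We have $\sqrt p=\sqrt{m_n}\,n(\rho_n^*)^2$, and $p/n\le m_n\rho_n^*$ because $a\ge2$. Hence
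$$\sqrt p+p\|\theta\|=o(n\|\theta\|^2).\tag{15}$$

We need two bounds for the white noise:
$$n\sum_{j\ge1}b_j^2\|\hat{\mathcal C}_n^y(j)\|_2^2=O_p(p),\qquad n\|\hat{\mathcal C}_n^y(1)\|_2^2=O_p(\sqrt p).\tag{16}$$
The first follows from Remark 3 with the kernel $(1+|x|)^{-1}$. In the second, the entries in $\Lambda_1$ contribute at most $\operatorname E\|y_0\|^4+K_4|\Lambda_1|^{1/2}$ in expectation, as in Lemma 1(a). The other entries contribute at most $S_n^y(\Lambda_1^c)/w_1$, to which Lemma 4(b) applies.

The difference $E_j=\hat{\mathcal C}_n^u(j)-\hat{\mathcal C}_n^y(j)$ equals
$$\theta\otimes\Bigl(\frac1n\sum_{t=j+1}^nx_{t-1}y_{t-j}\Bigr)+\Bigl(\frac1n\sum_{t=j+1}^nx_{t-j-1}y_t\Bigr)\otimes\theta+\Bigl(\frac1n\sum_{t=j+1}^nx_{t-1}x_{t-j-1}\Bigr)\theta\otimes\theta .$$
Up to errors of $L^2$ norm $O(1/n)$, the three averages are $\hat{\mathcal C}_n^y(j-1)^*e_1$, $\hat{\mathcal C}_n^y(j+1)e_1$ and $\langle\hat{\mathcal C}_n^y(j)e_1,e_1\rangle$.

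By (16), $n\sum_{j\ge2}w_j\|E_j\|_2^2=O_p(p\|\theta\|^2)$. By the Cauchy–Schwarz inequality, the lags $j\ge2$ therefore contribute $O_p(p\|\theta\|)$ to $S_n^u-S_n^y$. At lag one, (15), (16) and the consistency of $\hat{\mathcal C}_n^y(0)$ give
$$\hat{\mathcal C}_n^u(1)=\lambda_1\theta\otimes e_1+o_p(\|\theta\|).$$
Finally, $(\hat\sigma_n^u)^4-(\hat\sigma_n^y)^4=O_p(\|\theta\|)$, and $S_n^y-(\hat\sigma_n^y)^4C_n=O_p(\sqrt p)$ by Remark 3. Altogether,
$$S_n^u-(\hat\sigma_n^u)^4C_n=n\lambda_1^2\|\theta\|^2(1+o_p(1))+O_p(\sqrt p+p\|\theta\|).$$
The denominator of $T_n$ is $O_p(\sqrt p)$, so (15) gives $T_n\xrightarrow{p}\infty$. The sequence of alternatives was arbitrary, and so the power tends to one uniformly. ∎
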